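\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jset}{\overline{J}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Lpf}{L^{\mathrm{pf}}}

\begin{document}
\title{Lost sales in load-balanced queueing-inventory networks with non-exponential service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Several production systems with local inventories and lost sales are replenished by one exponential supplier, who always delivers to the location with the largest shortfall. For exponential service times Otten found a stationary distribution of product form. We show that it remains a guarantee when the service times are only new better than used (NBU). Suppose that the queues are stable, that the locations have a common base stock level $b$, and that the supplier's rate exceeds the total demand rate. Then the lost-sales rate is at most a constant multiple of its product-form value, with a constant independent of $b$. The number of locations and their demand rates are arbitrary. The proof determines the product-form value up to constant factors: it is of order $b^{k-1}\gamma^{b}$ with explicit $\gamma$ and $k$. If the production systems share one inventory, the comparison holds with constant one, for every production time distribution at the supplier with finite mean, and it is reversed for service times that are new worse than used.
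\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25; 60E15; 90B05; 90B22

\noindent\emph{Keywords:} queueing-inventory systems, load balancing, lost sales, product form, NBU distributions

\section{Introduction}

Otten \cite{otten} studied a supply chain in which each of $J$ locations has a single-server production system and an inventory of raw material. Every service consumes one item, and customers who find the inventory empty are lost. A central supplier sends each new item to the location that is furthest below its base stock level. With exponential service times, the queue lengths and the inventory levels are independent in equilibrium, and the distribution $\theta$ of the inventory levels does not involve the service rates. So the inventories can be dimensioned without any knowledge of the production systems.

Real production times are often close to constant. It is therefore natural to ask whether base stock levels computed from $\theta$ still deliver the promised service level when the exponential assumption is dropped.

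There are three obstacles. The demand for raw material becomes the output of an $M/G/1$ queue, which in general is not even a renewal process. A stock-out stops that queue, so the supplier acts back on its own demand. Finally, no closed form of $\theta$ is known for three or more locations with base stock levels above one. Since lost sales are exponentially small in the stock level, an approximation with a slightly wrong exponent is useless for the comparison.

We answer the question for NBU service times. This class contains the constant, uniform and Erlang distributions, and all distributions with increasing failure rate. For a common base stock level and a supplier who is faster than the total demand, the true lost-sales rate is at most a bounded multiple of the product-form value. Hence \emph{a fixed number of additional items per location makes every product-form design safe}, however small the target loss rate is. If the inventory is shared, no additional item is needed.

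Section~\ref{sec:lit} places the results in the literature, and Section~\ref{sec:model} describes the model. Section~\ref{sec:main} contains the two main theorems and their proofs. Section~\ref{sec:limits} shows by counterexamples where the comparison ends.

\section{Related literature and own contributions}\label{sec:lit}

\textit{Literature on queueing-inventory models.} Product forms for exponential servers with an attached inventory and lost sales go back to Schwarz, Sauer, Daduna, Kulik and Szekli \cite{schwarz}. Saffari, Asmussen and Haji \cite{saffari} allow general lead times. Krenzler and Daduna \cite{krenzler} give a general framework, and they show with an $M/D/1$ example that the product form does not carry over to non-exponential service. The observation that the queue is an ordinary one when stock-out periods are skipped is taken from \cite{saffari,krenzler}. For the network considered here, Otten \cite{otten} computes $\theta$ explicitly when all base stock levels equal one, and recursively for two locations.

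\medskip
\textit{Literature on load balancing.} For equal base stock levels, $\theta$ is the equilibrium of a serve-the-longest-queue system with finite buffers, or equivalently of a join-the-shortest-queue system. Dester, Fricker and Tibi \cite{dft} give the loss probability for two identical queues in closed form, and Flatto \cite{flatto} treats two infinite buffers. Logarithmic overflow asymptotics for rules of longest-queue type with exogenous input are found in \cite{bpt,stolyar,jagannathan}. Our rate $\gamma$ has the form familiar from these papers, and we claim no novelty for it. Logarithmic asymptotics, however, cannot give a bounded ratio. The exact asymptotics in \cite{foley,kobayashi} concern long queues in stable shortest-queue systems, which correspond to full inventories and not to stock-outs. We use a change of measure and a pooling condition in the manner of Foley and McDonald \cite{foley}. The averaging over nested sets in Lemma~\ref{lem:path} adapts an argument of Dietz and Sleator \cite{dietz}.

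\medskip
\textit{Literature on stochastic comparisons.} Niu \cite{niu} bounds the delay behind a deterministic server. Righter and Shanthikumar \cite{righter} compare throughput and total population in networks having log-concave or log-convex service densities with those in exponential networks. Their comparisons rest on making departures earlier. In our model the spacing of departures matters instead. Our tool, Lemma~\ref{lem:output}, is an analogue for $M/G/1$ outputs of the classical inequality between a lifetime and its equilibrium distribution. The function class in Proposition~\ref{prop:compare}(b) is a continuous counterpart of Hajek's multimodular functions \cite{hajek}, and the lattice argument in Theorem~\ref{thm:shared} is that of Topkis \cite{topkis}.

\medskip
\noindent\textbf{The contributions of this paper} are as follows.
\begin{itemize}
\item For a common base stock level $b$ and a supplier faster than the total demand, we find the order of the product-form lost-sales rate in $b$, for any number of heterogeneous locations (Theorem~\ref{thm:main}(a)).
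\item Under the same assumptions, NBU service times increase that rate at most by a factor independent of $b$ (Theorem~\ref{thm:main}(b)).
\item For a shared inventory, and in particular for a single location, the exponential model gives an exact upper bound in the NBU case and an exact lower bound in the NWU case (Theorem~\ref{thm:shared}).
\end{itemize}

\noindent\textbf{Notations and conventions:}
\begin{itemize}
\item We write $y^{+}=\max(y,0)$ and $y^{-}=(-y)^{+}$. The $j$th unit vector is $\ev_j$, the vector of ones is $\one$, and $|x|=\sum_j x_j$. Vectors and sequences are ordered coordinatewise.
\item A distribution $G$ on $(0,\infty)$ with tail $\Gb=1-G$ is \emph{NBU} if $\Gb(s+t)\le\Gb(s)\Gb(t)$ for all $s,t\ge0$. It is \emph{NWU} if the reverse inequality holds. An NBU distribution has a finite exponential moment, because $\Gb(ns)\le\Gb(s)^n$.
\item The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the number of locations, the rates and the service distributions, but never on $b$.
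\item We use the Palm inversion formula and Campbell's formula as in \cite[Chapter~1]{bb}.
\end{itemize}

\section{Description of the general model}\label{sec:model}

\textbf{Facilities.} The set of locations is $\Jset=\{1,\dots,J\}$, $J\ge2$. Location $j$ has a Poisson stream of customers of rate $\lambda_j>0$ and one FCFS server with unlimited waiting room. Its service times are i.i.d.\ with distribution $G_j$ on $(0,\infty)$ and mean $m_j$. Throughout we assume
\[
\lambda_jm_j<1,\qquad j\in\Jset .
\]
Each service completion removes one item from the local inventory, whose base stock level is $b_j\ge1$. The \emph{shortfall} $x_j\in\{0,\dots,b_j\}$ is $b_j$ minus the stock on hand. While $x_j=b_j$, the server at $j$ is stopped and customers arriving there are lost. For $I\subset\Jset$ put $\lambda_I=\sum_{j\in I}\lambda_j$, and put $\Lambda=\lambda_{\Jset}$.

\medskip
\textbf{Routing.} The supplier is a single exponential server of rate $\nu$. We represent it by a Poisson process $M$ of \emph{supply epochs} of rate $\nu$. A supply epoch is unused if $x=0$. Otherwise one item goes to a location chosen uniformly among those with maximal shortfall. We write $p_j(x)$ for the probability that $j$ is chosen, with $p_j(0)=0$. All sources of randomness are independent.

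\medskip
\textbf{A Markovian description} is given by $(n_j,r_j,x_j)_{j\in\Jset}$, where $n_j$ is the queue length and $r_j$ is the residual service time of the first customer. Let $o$ be the state with empty queues and full inventories. The network starts in $o$.

The \emph{operational time} of location $j$ is $\tau_j(t)=\int_0^t1_{\{x_j(s)<b_j\}}\,ds$. In this time scale the location is an ordinary $M/G_j/1$ queue. We may therefore construct the network from $M$, the tie-breaking variables, and $J$ independent $M/G_j/1$ queues with departure processes $N_j$. By time $t$, location $j$ has consumed $N_j[0,\tau_j(t)]$ items. The clocks $\tau_j$ depend on each other, but $N_1,\dots,N_J,M$ are independent.

\medskip
\textbf{Lost sales.} Except in Example~\ref{ex:reverse} we take $b_j=b$ for all $j$. The lost-sales rate is
\[
L(b)=\limsup_{t\to\infty}\frac1t\int_0^t\sum_{j\in\Jset}\lambda_j1_{\{x_j(s)=b\}}\,ds .
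\]
Under the assumptions of Theorem~\ref{thm:main}(b) this is a limit and is almost surely constant, by Lemma~\ref{lem:return}. Let $\theta_b$ be the stationary distribution of the chain on $\{0,\dots,b\}^J$ with transitions
\begin{equation}\label{eq:red}
x\to x+\ev_j\ \text{ at rate }\lambda_j1_{\{x_j<b\}},\qquad x\to x-\ev_j\ \text{ at rate }\nu p_j(x).
\end{equation}
If all $G_j$ are exponential, the network is ergodic and $\theta_b$ is the stationary distribution of its shortfall vector \cite[Section~4]{otten}. In that case $L(b)$ equals the \emph{product-form value}
\[
\Lpf(b)=\sum_{j\in\Jset}\lambda_j\,\theta_b(x_j=b).
\]

\noindent\textbf{Discussion of the modelling assumptions.} The model of \cite{otten} has exponential service requirements and allows speeds that depend on the queue length. We have general requirements and constant speeds. For the network we assume $\Lambda<\nu$. If $\Lambda>\nu$, no amount of stock brings the lost-sales rate below $\Lambda-\nu$.

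\section{Limiting and stationary behaviour}\label{sec:main}

\begin{definition}
Let $\Lambda<\nu$ and put
\[
\gamma=\max_{\emptyset\ne I\subset\Jset}\Big(\frac{\lambda_I}{\nu}\Big)^{|I|}<1,\qquad \kappa=-\log\gamma .
\]
A set $I$ that attains the maximum is \emph{critical}. We denote by $k$ the largest number of sets in a strictly increasing chain of critical sets.
\end{definition}

\begin{thm}\label{thm:main}
Let $\Lambda<\nu$, let $\lambda_jm_j<1$ for all $j$, and let all locations have base stock level $b$.
\begin{enumerate}
\item[(a)] For all $b\ge1$,
\[
c\,b^{k-1}\gamma^b\le\Lpf(b)\le C\,b^{k-1}\gamma^b .
\]
\item[(b)] If $G_1,\dots,G_J$ are NBU, then for all $b\ge1$,
\[
L(b)\le C\,\Lpf(b).
\]
Moreover, there is an integer $b_0$ such that $L(b+b_0)\le\Lpf(b)$ for all $b\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:upper} below gives $L(b)\le Cb^{k-1}\gamma^b$ for NBU service times, and hence also for exponential ones. Proposition~\ref{prop:lower} gives the lower bound in (a). It follows that $L(b+b_0)\le C(1+b_0)^{k-1}\gamma^{b_0}\Lpf(b)$ for all $b_0\ge0$. The factor is at most one for large $b_0$.
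\end{proof}

\begin{rem}
For equal demand rates put $\rho=\Lambda/\nu$. The function $l\mapsto l\log(l\rho/J)$ is strictly convex, so $\gamma=\max(\rho/J,\rho^J)$. We have $k=2$ if these two numbers agree, and $k=1$ otherwise. For $J=2$ this agrees with the exact formula in \cite{dft}. With unequal rates $k$ can be as large as $J$. This happens if $\lambda_1+\dots+\lambda_l=\nu e^{-1/l}$ for $l=1,\dots,J$.
\end{rem}

\subsection{The demand for raw material}

Consider a stationary simple point process on $\mathbb R$ with intensity $\lambda\in(0,\infty)$, almost surely non-empty. Let $U=(U_1,U_2,\dots)$ be the increasing sequence of distances from a fixed instant back to the earlier points. Let $V$ be the same sequence seen from a typical point, that is, under the Palm distribution and with the point itself omitted. We call these distances \emph{ages}.

\begin{definition}
The point process is \emph{smooth} if $\E F(U)\le\E F(V)$ for every bounded measurable nondecreasing $F$. It is \emph{bursty} if the reverse inequality holds.
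\end{definition}

Both properties are preserved by independent superposition. Indeed, the Palm distribution of a superposition is a mixture of distributions in which one component is in its Palm version and the others are stationary. The merged ages are nondecreasing functions of the ages of each component.

\begin{lem}\label{lem:output}
The departure process of a stationary FCFS $M/G/1$ queue is smooth if $G$ is NBU, and bursty if $G$ is NWU.
\end{lem}

\begin{proof}
We treat the NBU case. In the NWU case all inequalities are reversed. Let $\lambda$ be the arrival rate, $m$ the mean of $G$, and $\rho=\lambda m<1$. Let $S$ and $S'$ have distribution $G$, let $R$ have density $\Gb/m$, and let $A$ be exponential with rate $\lambda$. These variables are independent of each other and of the queue.

\emph{An exchange inequality.} Fix $t\ge0$. For $z>t$, the measures $P(S>t,\,S+R\in dz)$ and $P(R>t,\,S+R\in dz)$ have the densities
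\[
\tfrac1m\big[P(S>t,\,S+S'>z)-\Gb(z)\big]\qquad\text{and}\qquad\tfrac1m P(S'<z-t,\,S+S'>z).
\]
For almost every $z$ their difference is $[\Gb(t)\Gb(z-t)-\Gb(z)]/m\ge0$. So, given $S+R$, the variable $S$ is stochastically larger than $R$. Hence
\begin{equation}\label{eq:swap}
\E H(S,S+R)\ge\E H(R,S+R)
\end{equation}
for every bounded measurable $H$ that is nondecreasing in its first argument.

\emph{Two stationary equations.} Let $a_i$ and $d_i$ be the arrival and departure times in the customer-stationary queue. Then $V=(d_0-d_{-1},d_0-d_{-2},\dots)$. Put $W=d_0-a_1$, and write $t\oplus V=(t,t+V_1,t+V_2,\dots)$. Passing to the next customer gives
\begin{equation}\label{eq:lindley}
(W,V)\overset{d}{=}\big(W^{+}+S-A,\ (W^{-}+S)\oplus V\big).
\end{equation}
By the Palm inversion formula, $U$ is the second component of a pair $(W',U)$ with
\begin{equation}\label{eq:inversion}
\E F(W',U)=\lambda\,\E\int_0^{W^{-}+S}F(W+t,\ t\oplus V)\,dt .
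\end{equation}
Let $F(w,v)$ be bounded, measurable and nondecreasing in $v$. Put
\[
\Delta(F)=\E F(W,V)-\E F(W',U),\qquad \widehat F(w,v)=1_{\{w>0\}}\,\E F(w+S-A,\ S\oplus v).
\]
We must show that $\Delta(F)\ge0$.

We have $P(W=0)=0$. Given $W<0$, the variable $W^{-}$ is exponential with rate $\lambda$ and independent of $V$. Therefore the range $t>S$ in \eqref{eq:inversion} contributes
\[
\E\big[F(S-A,(W^{-}+S)\oplus V);\,W<0\big].
\]
This is also the contribution of $\{W<0\}$ to $\E F(W,V)$ when the latter is computed from the right-hand side of \eqref{eq:lindley}. The two terms cancel, and we obtain
\[
\Delta(F)=\E\widehat F(W,V)-\rho\,\E F(W+R,\ R\oplus V).
\]
For $0\le y\le z$ define
\[
H(y,z)=\E F\big(W^{+}+z-A,\ (y,\,W^{-}+z,\,W^{-}+z+V_1,\,W^{-}+z+V_2,\dots)\big).
\]
By \eqref{eq:lindley}, $\E F(W+R,R\oplus V)=\E H(R,S+R)$. When \eqref{eq:inversion} is applied to $\widehat F$, only $t>W^{-}$ contributes. This gives
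\[
\E\widehat F(W',U)=\rho\,\E\widehat F\big(W^{+}+R,(W^{-}+R)\oplus V\big)=\rho\,\E H(S,S+R).
\]
Together with \eqref{eq:swap} we get
\[
\Delta(F)=\Delta(\widehat F)+\rho\big[\E H(S,S+R)-\E H(R,S+R)\big]\ge\Delta(\widehat F).
\]
The function $\widehat F$ is again nondecreasing in $v$, so we can iterate. Since $\E(S-A)<0$, the iterates tend to zero pointwise, and they are uniformly bounded. Hence $\Delta(F)\ge0$.
\end{proof}

A function $\Phi$ on the cone $\{d_0\le\dots\le d_n\}$ is \emph{submodular} if $\Phi(d\vee d')+\Phi(d\wedge d')\le\Phi(d)+\Phi(d')$. It is \emph{translation invariant} if $\Phi(d+t\one)=\Phi(d)$.

\begin{prop}\label{prop:compare}
Let $N$ be smooth, and let $N^*$ be a Poisson process with the same intensity $\lambda$.
\begin{enumerate}
\item[(a)] Let $w\ge0$ be nondecreasing on a compact interval and zero outside it. Then $\E f(\int w\,dN)\le\E f(\int w\,dN^*)$ for every convex Lipschitz function $f$.
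\item[(b)] Let $d_0=0<d_1<\cdots$ and $d_0^*=0<d_1^*<\cdots$ be the points of $N$ and $N^*$ under their Palm distributions. Then $\E\Phi(d_0,\dots,d_n)\le\E\Phi(d_0^*,\dots,d_n^*)$ for every Lipschitz, translation invariant, submodular $\Phi$.
\end{enumerate}
If $N$ is bursty, both inequalities are reversed.
\end{prop}

\begin{proof}
(a) By stationarity we may take the interval to be $[-T,0]$. Then $\phi(t)=w(-t)$ is nonincreasing on $[0,\infty)$. Put
\[
f_t(y)=\E f\Big(y+\int_{[-t,0]}w\,dN^*\Big),\qquad g_t(y)=f_t(y+\phi(t))-f_t(y),\qquad Y_t=\int_{(-\infty,-t)}w\,dN .
\]
The function $g_t$ is bounded and nondecreasing, and $\partial_tf_t=\lambda g_t$ almost everywhere. Following $f_t(Y_t)$ from $t=0$ to $t=T$ gives
\[
f_T(0)-f(Y_0)=\lambda\int_0^Tg_t(Y_t)\,dt-\sum_{0<t\le T:\ -t\in N}g_t(Y_t).
\]
By Campbell's formula the right-hand side has expectation
\[
\lambda\int_0^T\Big[\E g_t\Big(\sum_i\phi(t+U_i)\Big)-\E g_t\Big(\sum_i\phi(t+V_i)\Big)\Big]dt .
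\]
This is nonnegative, because the function of the ages that appears here is nonincreasing.

(b) Write $d=(d_0,\dots,d_{n-1})$. Let $A$ be an independent exponential variable with rate $\lambda$, and put $\Psi(d,t)=\E\Phi(d,t+A)$ for fixed $d$ and $t\ge d_{n-1}$. Then $\partial_t\Psi=\lambda(\Psi-\Phi)$. By the three assumptions on $\Phi$, the difference $\Psi-\Phi$ is a bounded nondecreasing function $F$ of the ages $t-d_{n-1},\dots,t-d_0$. The inversion formula and smoothness give
\[
\E\big[\Psi(d,d_n)-\Psi(d,d_{n-1})\big]=\E F(U)\le\E F(V)=\E\big[\Psi(d,d_n)-\Phi(d,d_n)\big].
\]
So $\E\Phi(d,d_n)\le\E\Phi(d,d_{n-1}+A)$. The function $d\mapsto\Psi(d,d_{n-1})$ again satisfies the three assumptions, and the claim follows by induction on $n$.
\end{proof}

\subsection{The upper bound}

In this subsection $\Lambda<\nu$ and all $G_j$ are NBU. We first show that the network regenerates quickly, uniformly in $b$.

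\begin{lem}\label{lem:return}
Let $T_h$ be the first time $t\ge h$ at which the state is $o$. Then $P(T_h>h+t)\le Ce^{-ct}$ for all $h,t\ge0$ and $b\ge1$.
\end{lem}

\begin{proof}
Since $\lambda_jm_j<1$, we can choose $\beta,\delta>0$ such that
\[
g_j:=(1+\delta)\int e^{\beta s}\,G_j(ds)<1+\beta/\lambda_j\qquad\text{for all }j .
\]
Then choose $\alpha>0$ with $e^\alpha<\nu/\Lambda$ and $e^{2\alpha J}\le\min_jg_j$. Define
\[
\psi_0=e^{\alpha\sum_j(n_j+x_j)},\qquad
\psi_j=(1+\delta)^{1_{\{x_j=b\}}}\cdot\begin{cases}1,&n_j=0,\\(1+\delta)e^{\beta r_j}g_j^{\,n_j-1},&n_j\ge1.\end{cases}
\]

A service completion does not increase $\psi_j$ in conditional expectation, even if it causes a stock-out. Between completions, the drift of $\psi_j$ is $(\lambda_j(g_j-1)-\beta)\psi_j$ if the server works. It is $\lambda_j(g_j-1)$ if $n_j=0$ and $x_j<b$. If $x_j=b$, then $j$ has maximal shortfall and is replenished at rate at least $\nu/J$, so the drift is at most $-\nu\delta\psi_j/(J(1+\delta))$. In every case the drift is at most $-c\psi_j+C$.

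Service completions do not change $\psi_0$. If $x\ne0$, its drift is at most
\[
\big(\Lambda(e^\alpha-1)+\nu(e^{-\alpha}-1)\big)\psi_0=-c\psi_0 .
\]
If $x=0$, its drift is at most $C\psi_0$, and $\psi_0\le C\sum_{j\ge1}\psi_j^{1/2}$. So $\psi=\sum_{j=0}^J\psi_j$ has drift at most $-c\psi+C$. By Dynkin's formula and localisation, from every initial state,
\begin{equation}\label{eq:drift}
\E\psi(t)\le e^{-ct}\psi(0)+C_1 ,
\end{equation}
where $\psi(t)$ is the value of $\psi$ at time $t$.

Put $B=4C_1$. On $\{\psi\le B\}$ all $n_j$, $r_j$ and $x_j$ are bounded independently of $b$. Start in such a state. Suppose that during $[0,t_*]$ no customer arrives and every interval $[i,i+1]$ with integer $i$ contains a supply epoch. Suppose also that every service not yet begun at $j$ takes at most $2m_j$. Then the total time with $x\ne0$ is at most $2\sum_j(n_j+x_j)$, and while $x=0$ no server is stopped. So for a large enough constant $t_*$, the state $o$ is reached by time $t_*$ with probability at least some $\varepsilon>0$ that does not depend on $b$.

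We may also assume $e^{-ct_*}\le1/4$. By \eqref{eq:drift},
\[
\E\Big[\psi(t_*)+\frac B\varepsilon;\ o\text{ not reached}\Big]\le\frac{\psi(0)+B}4+\frac B\varepsilon-B\,1_{\{\psi(0)\le B\}}\le(1-c)\Big(\psi(0)+\frac B\varepsilon\Big).
\]
Iterate this inequality from time $h$, where $\E\psi(h)\le C$ by \eqref{eq:drift}.
\end{proof}

Next we show that every stock-out forces one of a list of linear functionals of $N_1,\dots,N_J,M$ to be large. The list has to record the operational clocks as well as real time.

\begin{definition}
A \emph{pattern} consists of distinct locations $j_1,\dots,j_q$, integers $s_0\ge\dots\ge s_q\ge0$, and, for each $i\le q$, integers $a_{i,i-1}\ge a_{i,i}\ge\dots\ge a_{i,q}\ge0$. With
\[
v_l=(s_{l-1}-s_l-1)^{+},\qquad f_{il}=v_l+2-(a_{i,l-1}-a_{i,l}),\qquad 1\le i\le l\le q,
\]
we require $f_{il}\ge0$. The pattern is \emph{fresh} if $a_{i,q}=s_q$ for all $i$.

Put $I_l=\{j_1,\dots,j_l\}$. Put $\omega_l=\frac1l-\frac1{l+1}$ for $l<q$, and $\omega_q=\frac1q$. The \emph{value} of the pattern is
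\[
Z=\sum_{i=1}^q\int w_i\,dN_{j_i}-\sum_{l=1}^q\frac1l\,M(s_l+1,s_{l-1}),\qquad w_i=\sum_{l=i}^q\omega_l\,1_{[a_{i,l},\,a_{i,i-1}+1]} .
\]
\end{definition}

Here $M(s,s')$ counts the supply epochs in the open interval $(s,s')$, which may be empty. The function $w_i$ is nondecreasing on its support. It equals $1/l$ on $[a_{i,l},a_{i,l-1})$, and $1/i$ on the last unit interval. Up to rounding, $f_{il}$ will be the time that location $j_i$ spends out of stock during the $l$th time interval.

\begin{lem}\label{lem:path}
Almost surely the following holds. Let some location be out of stock at a time $t$ that is not a supply epoch, and let $t'$ be the start of the supplier's current busy period. Then there is a pattern with $s_0=\lfloor t\rfloor$, $s_q=\lfloor t'\rfloor$, all $a_{i,l}\le t$, and $Z\ge b$. If there was no stock-out before $t'$, the pattern is fresh.
\end{lem}

\begin{proof}
Let $x_{j_1}(t)=b$. Let $j_2,\dots,j_q$ be the other locations that receive an item during $[t',t]$. Number them so that their last deliveries in this interval occur at times $t_1>\dots>t_{q-1}$, with $j_{l+1}$ supplied at $t_l$. Put $t_0=t$ and $t_q=t'$. Every supply epoch in $(t_l,t_{l-1})$ is used, and it delivers to $I_l$.

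Let $y_l$ be the average shortfall over $I_l$ just before $t_l$. Let $y_l'$ be the same average just before $t_{l-1}$, except that $y_1'=b$. Location $j_{l+1}$ has maximal shortfall just before $t_l$, so $y_{l+1}'\ge y_l$. Also $y_q=0$. Let $\widetilde N_j$ count the service completions at $j$ in real time. These almost surely avoid the supply epochs, so
\begin{align*}
b\le\sum_{l=1}^q(y_l'-y_l)&=\sum_{l=1}^q\frac1l\Big(\sum_{i\le l}\widetilde N_{j_i}[t_l,t_{l-1}]-M(t_l,t_{l-1})\Big)\\
&=\sum_{i=1}^q\sum_{l=i}^q\omega_l\,\widetilde N_{j_i}[t_l,t_{i-1}]-\sum_{l=1}^q\frac1l\,M(t_l,t_{l-1}).
\end{align*}
Take $s_l=\lfloor t_l\rfloor$ and $a_{i,l}=\lfloor\tau_{j_i}(t_l)\rfloor$. Then $\widetilde N_{j_i}[t_l,t_{i-1}]\le N_{j_i}[a_{i,l},a_{i,i-1}+1]$ and $(s_l+1,s_{l-1})\subset(t_l,t_{l-1})$. Hence $Z\ge b$.

The clocks are $1$-Lipschitz, so $a_{i,l-1}-a_{i,l}\le s_{l-1}-s_l+1\le v_l+2$. Thus $f_{il}\ge0$. If there was no stock-out before $t'$, then $\tau_j(t')=t'$ for all $j$.
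\end{proof}

For a fixed pattern, let $Z^*$ be its value when the $N_j$ are replaced by independent Poisson processes of rates $\lambda_j$. A queue started empty is a stationary queue conditioned on an event of probability $1-\lambda_jm_j$. We apply Lemma~\ref{lem:output} and Proposition~\ref{prop:compare}(a) to one location after another and obtain
\begin{equation}\label{eq:domination}
P(Z\ge y)\le C\,\E(Z^*-y+1)^{+},\qquad y\in\mathbb R .
\end{equation}

\begin{lem}\label{lem:sum}
For each integer $s\ge0$, the sum of $P(Z\ge b)$ over all fresh patterns with $s_q=s$ is at most $Cb^{k-1}\gamma^b$, with $C$ independent of $s$.
\end{lem}

\begin{proof}
Fix $j_1,\dots,j_q$. The distribution of $Z^*$ depends only on $(v_l)$ and $(f_{il})$. At most $2^q$ fresh patterns with $s_q=s$ share these numbers. By \eqref{eq:domination} it suffices to sum $\E(Z^*-b+1)^{+}$ over all integers $f_{il}\ge0$ and $v_l\ge v_l^0$, where $v_l^0=(\max_if_{il}-2)^{+}$.

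Put
\[
\chi_I(y)=\lambda_I(e^y-1)+\nu(e^{-y}-1)=(1-e^{-y})(\lambda_Ie^y-\nu).
\]
For $\eta\in\{\kappa/2,\kappa\}$, the exponential formula for Poisson processes gives
\begin{equation}\label{eq:mgf}
\log\E e^{\eta Z^*}\le C+\sum_lv_l\,\chi_{I_l}(\eta/l)-c\sum_{i\le l}f_{il}.
\end{equation}
By the definition of $\kappa$ we have $\chi_{I_l}(\eta/l)\le0$. The inequality is strict unless $\eta=\kappa$ and $I_l$ is critical. Call $l$ critical if $I_l$ is. There are $r\le k$ critical indices.

We first sum over the $v_l$ with critical $l$, keeping the other parameters fixed. Raising such a $v_l$ by one adds to $Z^*$ an independent increment $\xi=(\Pi-\Pi')/l$, where $\Pi$ and $\Pi'$ are independent Poisson variables with means $\lambda_{I_l}$ and $\nu$. We have $\E\xi<0$ and $\E e^{\kappa\xi}=1$. So the random walk with steps $\xi$ is transient, and it reaches $[y,\infty)$ with probability at most $e^{-\kappa y^{+}}$. Its expected occupation measure $\Gamma_l$ therefore satisfies $\Gamma_l[y,y+1]\le Ce^{-\kappa y^{+}}$ for all real $y$.

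Let $\Gamma$ be the convolution of these $r$ measures. Note that $z^{+}+(y-z)^{+}-y^{+}$ is the distance from $z$ to the interval between $0$ and $y$. For $r\ge1$, induction then gives
\[
\Gamma[y,y+1]\le C(1+|y|)^{r-1}e^{-\kappa y^{+}} .
\]
Consequently
\[
\int(z-y)^{+}\,\Gamma(dz)\le C(1+y^{+})^{k-1}e^{-\kappa y},\qquad y\in\mathbb R .
\]
This also holds for $r=0$, when $\Gamma$ is the unit mass at zero.

Let $Z^0$ be $Z^*$ with $v_l=v_l^0$ for all critical $l$. Taking $y=b-1-Z^0$, we see that the sum over the critical $v_l$ is at most
\[
Cb^{k-1}\gamma^b\,\E\big[(1+(Z^0)^{-})^{k-1}e^{\kappa Z^0}\big]\le Cb^{k-1}\gamma^b\big(\E e^{\kappa Z^0}+\E e^{\kappa Z^0/2}\big).
\]
By \eqref{eq:mgf}, the last factor is summable over the remaining $v_l$ and over all $f_{il}$.
\end{proof}

\begin{prop}\label{prop:upper}
If $\Lambda<\nu$ and all $G_j$ are NBU, then $L(b)\le Cb^{k-1}\gamma^b$.
\end{prop}

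\begin{proof}
Let $h=Kb$. By Lemma~\ref{lem:return} we can fix the integer $K$ so that $\E(T_h-2h)^{+}\le C\gamma^b$. The network regenerates at $T_h\ge h$. Let $O$ be the amount of time in $[0,2h]$ during which some location is out of stock. The renewal reward theorem gives
\begin{equation}\label{eq:renewal}
L(b)\le\frac\Lambda h\big(\E O+C\gamma^b\big).
\end{equation}
Let $\sigma$ be the time of the first stock-out. Let $\mathcal B$ be the event that a stock-out occurs by time $2h$ in a supplier busy period later than the one containing $\sigma$. We apply Lemma~\ref{lem:path} in each unit interval, and sum Lemma~\ref{lem:sum} over $s\le2h$. This gives
\begin{equation}\label{eq:first}
P(\sigma\le2h)\le Chb^{k-1}\gamma^b,\qquad \E O\le Chb^{k-1}\gamma^b+2hP(\mathcal B).
\end{equation}

It remains to show that $P(\mathcal B)\le C\gamma^b$. After $\sigma$ the clocks are shifted against each other, and the queues may be unusually long. We avoid analysing this state by using the fact that a second stock-out almost always requires the supplier to be unusually slow again.

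For every $I$ with $|I|=l$ we have $\lambda_I(e^{\kappa/l}-1)\le\nu(1-e^{-\kappa/l})<\nu\kappa/l$. Hence there is $\kappa'>\kappa$ with $\lambda_I(e^{\kappa'/l}-1)\le\nu\kappa'/l$ for all such $I$ and all $l$. Choose $\varepsilon>0$ with $(1-\varepsilon)\kappa'>\kappa$.

Let $\overline Z$ be the value of a pattern with each count $M(s_l+1,s_{l-1})$ replaced by its mean $\nu v_l$. Its Poisson version satisfies $\E e^{\kappa'\overline Z^{*}}\le C$. Inequality \eqref{eq:domination} holds for $\overline Z$ with the same proof. So for every pattern, fresh or not,
\[
P\big(\overline Z\ge(1-\varepsilon)b\big)\le Ce^{-(1-\varepsilon)\kappa'b}.
\]
There are at most $Ch^{(J+1)^2}$ patterns with all $s_l$ and $a_{i,l}$ at most $2h$.

On $\mathcal B$, one of these patterns has $Z\ge b$ and $s_q+1>\sigma$. If it has $\overline Z<(1-\varepsilon)b$, then there are integers $s,s'$ with $\sigma<s<s'\le2h$ and
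\[
M(s,s')\le\nu(s'-s)-\varepsilon b/J .
\]
For fixed $s$ and $s'$ this inequality is independent of $\{\sigma<s\}$. By the Poisson lower tail bound, it has probability at most $\exp(-(\varepsilon b/J)^2/(4\nu h))=e^{-cb}$. Therefore
\[
P(\mathcal B)\le Ch^{(J+1)^2}e^{-(1-\varepsilon)\kappa'b}+Ch^2P(\sigma\le2h)\,e^{-cb}\le C\gamma^b .
\]
The claim follows from \eqref{eq:renewal} and \eqref{eq:first}.
\end{proof}

\subsection{The lower bound}

For non-empty $I\subset\Jset$, consider the chain \eqref{eq:red} with only the locations in $I$ and the same supplier rate $\nu>\Lambda$. We call it the $I$-chain. Let $\theta_b^I$ be its stationary distribution. Put $\ell_I(x)=\sum_{j\in I}\lambda_j1_{\{x_j=b\}}$, and let $L^I(b)$ be the mean of $\ell_I$ under $\theta^I_b$.

Write $\varrho=\lambda_I/\nu$. Flow balance gives $\theta^I_b(0)\ge1-\varrho$. The cut between $|x|=i$ and $|x|=i+1$ gives
\[
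\lambda_I\,\theta_b^I(|x|=i)-\nu\,\theta_b^I(|x|=i+1)=\sum_{|x|=i}\theta_b^I(x)\,\ell_I(x),\qquad0\le i\le|I|b .
\]
Multiplying by $\varrho^{-i}$ and summing over $i$ yields
\begin{equation}\label{eq:base}
L^I(b)\ge\lambda_I(1-\varrho)\varrho^{|I|b}.
\end{equation}
The powers of $b$ in Theorem~\ref{thm:main} arise because a critical set can run down its stock to any intermediate level before a critical subset continues alone. The next two lemmas make this precise.

\begin{lem}\label{lem:convolution}
If $\emptyset\ne I'\subsetneq I$, then $L^I(b)\ge L^{I'}(b)$ and
\[
L^I(b)\ge\frac1{|I|}\sum_{n=1}^{b-1}\theta_b^I(n\one)\,L^{I'}(b-n).
\]
\end{lem}

\begin{proof}
For the $I'$-chain with base stock level $b$, put
\[
u(y)=\int_0^\infty\big(\E_y\,\ell_{I'}(x(t))-L^{I'}(b)\big)\,dt .
\]
The generator of that chain maps $u$ to $L^{I'}(b)-\ell_{I'}$.

The function $u$ is nondecreasing. To see this, couple two copies $y\le y'$ with the same demands and supply epochs, and break ties with a common uniform random ordering. Suppose that $y'$ supplies a location $j$ with $y_j=y_j'$. Then $j$ maximises $y$, and every maximiser of $y$ also maximises $y'$. So $y$ supplies $j$ as well, and the order is preserved. Hence
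\[
\nabla u(y):=\sum_{j\in I'}p_j(y)\big(u(y)-u(y-\ev_j)\big)\ge0 .
\]

In the $I$-chain, let $\overline p(x)=\sum_{j\in I\setminus I'}p_j(x)$. Given that an item goes to $I'$, its destination is distributed as in the $I'$-chain. So the stationary equation for the function $u(x_{I'})$ reads
\begin{equation}\label{eq:poisson}
L^I(b)\ge\sum_x\theta_b^I(x)\,\ell_{I'}(x)=L^{I'}(b)+\nu\sum_x\theta_b^I(x)\,\overline p(x)\,\nabla u(x_{I'}).
\end{equation}
This proves the first claim.

Now start the $I'$-chain in $n\one$, where $1\le n<b$. Stop it at the first supply epoch that finds it in $n\one$. Until then $x-n\one$ behaves like the $I'$-chain with base stock level $b-n$, run from $0$ to its first unused supply epoch. That is a regeneration cycle of the latter chain, and its mean length is some $\zeta\ge1/\nu$. Dynkin's formula gives
\[
\nabla u(n\one)=\zeta\big(L^{I'}(b-n)-L^{I'}(b)\big).
\]
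Since $\nabla u\ge0$, it follows that $\nu\nabla u(n\one)\ge L^{I'}(b-n)-L^{I'}(b)\ge0$. In \eqref{eq:poisson} keep only the states $n\one$, for which $\overline p\ge1/|I|$. The weights $\theta_b^I(n\one)/|I|$ sum to at most one, so the second claim follows.
\end{proof}

\begin{lem}\label{lem:diagonal}
If $I$ is critical and $|I|\ge2$, then $\sum_{1\le n\le b/2}\theta_b^I(n\one)\,\gamma^{-n}\ge cb$ for all large $b$.
\end{lem}

\begin{proof}
Let $l=|I|$, so that $\gamma=\varrho^l$. Put $\lambda_j'=\lambda_j/\varrho$ and $v=(\nu-\lambda_I)/l$. For $j\in I$, criticality gives $(\lambda_{I\setminus\{j\}}/\nu)^{l-1}\le\varrho^l$. Hence
\[
1-\frac{\lambda_j}{\lambda_I}\le\varrho^{1/(l-1)}<\varrho^{1/l}\le1-\frac{1-\varrho}l ,
\]
which says that $\lambda_j'>v$.

Consider the \emph{twisted chain} on $\mathbb Z^I$, without boundaries. Coordinate $j$ increases at rate $\lambda_j'$, and a uniformly chosen maximal coordinate decreases at rate $\lambda_I$. Since $\sum_j(\lambda_j'-v)=\lambda_I$, the drift of $\sum_j(x_j-|x|/l)^2$ is at most
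\[
-2\sum_{j\in I}(\lambda_j'-v)\big(\max_ix_i-x_j\big)+C .
\]
The twisted chain taken modulo $\one$ is irreducible, so it is positive recurrent by Foster's criterion. It therefore spends a positive fraction of its time on the diagonal.

Start the twisted chain in a unit vector. The total $|x|$ is a random walk with upward rate $\nu$ and downward rate $\lambda_I$. It never hits zero with probability $1-\varrho$. With probability tending to one as $b\to\infty$, the chain makes fewer than $b/2-1$ upward steps by time $b/(4\nu)$, and it spends at least $cb$ time units on the diagonal by then. So, for large $b$, its expected time in $\{n\one:1\le n\le b/2\}$ before it hits $0$ or a coordinate reaches $b$ is at least $cb$.

Up to that stopping time, the $I$-chain and the twisted chain have the same total jump rate. A path from a unit vector to $x$ has likelihood ratio $\varrho^{|x|-1}$, which is at least $\gamma^n$ for $x=n\one$. Finally, for $x\neq0$,
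\[
\theta_b^I(x)=\theta^I_b(0)\sum_{j\in I}\lambda_j\,\E_{\ev_j}[\text{time in $x$ before hitting }0],
\]
and $\theta_b^I(0)\ge1-\varrho$. The claim follows.
\end{proof}

\begin{prop}\label{prop:lower}
If $\Lambda<\nu$, then $\Lpf(b)\ge cb^{k-1}\gamma^b$.
\end{prop}

\begin{proof}
Let $I^{(1)}\subsetneq\dots\subsetneq I^{(k)}$ be critical. We show that $L^{I^{(i)}}(b)\ge cb^{i-1}\gamma^b$. For $i=1$ this is \eqref{eq:base}. If it holds for $i-1$, then Lemmas~\ref{lem:convolution} and~\ref{lem:diagonal} give, for large $b$,
\[
L^{I^{(i)}}(b)\ge c\sum_{1\le n\le b/2}\theta_b^{I^{(i)}}(n\one)\,(b/2)^{i-2}\gamma^{b-n}\ge cb^{i-1}\gamma^b .
\]
Small $b$ are covered by decreasing $c$. By Lemma~\ref{lem:convolution}, $\Lpf(b)\ge L^{I^{(k)}}(b)$.
\end{proof}

\subsection{Special case: one shared inventory}

Now let $J\ge1$ production systems draw on one inventory. During a stock-out all services are suspended, to be resumed later, and all arriving customers are lost. We consider two replenishment rules.
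\begin{itemize}
\item \emph{Base stock level $b\ge1$.} Each consumed item is reordered from a single FCFS server with i.i.d.\ production times $Y_i$.
\item \emph{$(r,Q)$ policy, $0\le r<Q$.} When the stock falls to $r$, an order of size $Q$ is placed. The lead times $Y_i$ are i.i.d.
\end{itemize}
The $Y_i$ have an arbitrary distribution with finite mean. We impose no load condition on the supplier.

Let $\pi_0$ be the long-run fraction of time without stock. This is also the fraction of customers lost. Let $\pi_0^{\mathrm{pf}}$ be its value for exponential service times. In that case the demand for items is Poisson in operational time, by Burke's theorem \cite{burke}. Under the base stock rule, $\pi_0^{\mathrm{pf}}$ is thus the blocking probability of an $M/G/1/b$ queue with arrival rate $\Lambda$. For an exponential supplier it equals $(\Lambda/\nu)^b/\sum_{i=0}^b(\Lambda/\nu)^i$.

\begin{thm}\label{thm:shared}
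Let the inventory be shared, and let $\lambda_jm_j<1$ for all $j$. Under either rule, $\pi_0\le\pi_0^{\mathrm{pf}}$ if all $G_j$ are NBU, and $\pi_0\ge\pi_0^{\mathrm{pf}}$ if all $G_j$ are NWU.
\end{thm}

\begin{proof}
There is now a single operational clock. Let $d_1<d_2<\cdots$ be the points of $N_1+\dots+N_J$. By Lemma~\ref{lem:output}, the stationary version of this process is smooth in the NBU case and bursty in the NWU case. The sequence of gaps regenerates when all queues are empty. The number of departures in a cycle has finite mean, and it equals one with positive probability. So the Palm gap sequence is ergodic under every power of the shift.

Let $\zeta$ be the long-run stock-out time per departure. Since $d_n/n\to1/\Lambda$, we have $\pi_0=\Lambda\zeta/(1+\Lambda\zeta)$. It suffices to show that $\zeta$ exists and to compare its values.

\emph{The $(r,Q)$ policy.} An order is placed at every $Q$th departure. An order placed at $d_i$ with lead time $Y$ is followed by a stock-out of length $(Y-(d_{i+r}-d_i))^{+}$. Hence $\zeta=Q^{-1}\E(Y+d_0-d_r)^{+}$ under the Palm distribution. A convex function of a difference of two coordinates is submodular, so Proposition~\ref{prop:compare}(b) applies.

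\emph{The base stock policy.} Extend $(Y_i)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and put $B_i=Y_{i-b+2}+\dots+Y_i$, with $B_i=0$ if $b=1$. After the $i$th departure, stock is available as soon as the supplier's unfinished work is at most $B_i$.

Let $\alpha_i^*-d_i$ be the unfinished work just before that departure. Let $\beta_i^*-d_i$ be the unfinished work once the new order has been placed and the stock-out, if there is one, is over. Then
\[
\alpha_1^*=d_1,\qquad\beta_i^*=\min(\alpha_i^*+Y_i,\ d_i+B_i),\qquad\alpha_{i+1}^*=\max(\beta_i^*,d_{i+1}),
\]
and the stock-out has length $\alpha_i^*+Y_i-\beta_i^*$. We claim that the total stock-out time caused by the first $n$ departures is
\begin{equation}\label{eq:lp}
\Phi_n(d)=\min\Big\{\sum_{i=1}^n(\alpha_i+Y_i-\beta_i)^{+}:\ \alpha_i\ge d_i,\ \ \beta_i\le d_i+B_i,\ \ \alpha_{i+1}\ge\beta_i\Big\}.
\end{equation}

The pair $(\alpha^*,\beta^*)$ is feasible. Let $z_i^*$ be its partial sums in \eqref{eq:lp}, and let $z_i$ be those of any feasible pair. We show by induction that $z_i\ge z_i^*$ and $z_i+\beta_i\ge z_i^*+\beta_i^*$. The induction hypothesis and the constraints give $z_{i-1}+\alpha_i\ge z_{i-1}^*+\alpha_i^*$, and this also holds for $i=1$. Therefore
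\begin{align*}
z_i+\beta_i&\ge z_{i-1}+\alpha_i+Y_i\ge z_{i-1}^*+\alpha_i^*+Y_i=z_i^*+\beta_i^*,\\
z_i&\ge\max\big(z_{i-1}^*,\ z_{i-1}^*+\alpha_i^*+Y_i-d_i-B_i\big)=z_i^* .
\end{align*}
This proves \eqref{eq:lp}.

Fix the $Y_i$. Then $\Phi_n$ is translation invariant, and it is $2n$-Lipschitz in the maximum norm. Take minimisers for $d$ and $d'$. Their coordinatewise maximum is feasible for $d\vee d'$, and their minimum is feasible for $d\wedge d'$. The objective is submodular in $(\alpha,\beta)$, so $\Phi_n$ is submodular. Proposition~\ref{prop:compare}(b), applied conditionally on the $Y_i$, compares the Palm expectation $\E\Phi_n$ with its value for Poisson demand.

Dropping one constraint $\alpha_{i+1}\ge\beta_i$ shows that \eqref{eq:lp} is superadditive over adjacent blocks of departures. Also $0\le\Phi_n\le Y_1+\dots+Y_n$. By Kingman's ergodic theorem \cite{kingman}, $\Phi_n/n\to\zeta=\lim_n\E\Phi_n/n$ almost surely under the Palm distribution. Deleting the first $i$ departures changes $\Phi_n$ by at most $Y_1+\dots+Y_i$. So the same limit holds for time-stationary queues, and hence for queues started empty. The comparison of $\E\Phi_n$ passes to the limit $\zeta$.
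\end{proof}

\section{Structural limits of the robustness}\label{sec:limits}

The NBU assumption in Theorem~\ref{thm:main}(b) cannot be replaced by a bound on the variance.

\begin{prop}\label{prop:tail}
In the network with common base stock level $b$, let the $G_j$ be arbitrary and let $\nu m_1<1$. There are $c,K>0$, depending only on $\lambda_1$, $m_1$ and $\nu$, such that $L(b)\ge c\,\Gb_1(Kb)$ almost surely for all large $b$.
\end{prop}

\begin{proof}
Choose an integer $K_0$ and $\varepsilon>0$ with $(1-1/K_0)/\nu=m_1+3\varepsilon$, and put $n=K_0b$. For the $i$th admitted customer at location $1$, consider the following conditions.
\begin{itemize}
\item Its service time exceeds $2n/\lambda_1$.
\item The next $n$ interarrival times, in operational time, sum to at most $2n/\lambda_1$.
\item The next $n$ service times sum to at most $n(m_1+\varepsilon)$.
\item After its departure, the next $n-b$ supply epochs take at least $n(m_1+2\varepsilon)$ time units.
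\end{itemize}
If all four hold, then the next $n$ customers are waiting when customer $i$ leaves. Serving them requires at least $n-b$ deliveries. So location $1$ is out of stock for at least $n\varepsilon$ time units before they have left.

For $i=n+1,2(n+1),\dots$ these events are independent, by the strong Markov property of $M$. For large $b$ each has probability at least $\Gb_1(2n/\lambda_1)/2$, by the law of large numbers. The long-run stock-out time per admitted customer is therefore at least $\varepsilon\,\Gb_1(2n/\lambda_1)/4$. The operational time per customer is $1/\lambda_1$. The claim follows with $K=2K_0/\lambda_1$.
\end{proof}

Thus a Pareto tail at one fast server makes lost sales decay at best polynomially in $b$. An exponential tail that decays slowly enough already makes $L(b)/\Lpf(b)$ grow exponentially. Such a tail can be attached to a distribution of given mean and arbitrarily small variance.

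The exact inequality of Theorem~\ref{thm:shared} does not extend to all networks with separate inventories.

\begin{ex}\label{ex:reverse}
Let $J=2$, $b_1=1$, $b_2=2$, $\lambda_1=1/4$, $\lambda_2=\nu=1$ and $m_1=3$. Let $G_2$ be exponential. By flow balance, the lost-sales rate is $\Lambda-\nu+\nu P(x=0)$ in equilibrium.

If $G_1$ is exponential, the balance equations give the states $(0,0)$, $(0,1)$, $(0,2)$, $(1,0)$, $(1,1)$, $(1,2)$ the weights $276$, $260$, $208$, $85$, $202$, $254$. So $P(x=0)=276/1285<0.2148$.

Now let the service times at location $1$ be constant. Its in-stock periods $D$ satisfy $D\ge3$ and $\E D=4$. We condition on their whole sequence. By Burke's theorem, the demand for items at location $2$ is Poisson in operational time.

During an in-stock period of location $1$, the shortfall $x_2$ is a birth-death process on $\{0,1,2\}$ with unit rates. Its transition probabilities to state $0$ are
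\[
P_{00}(t)=\tfrac13+\tfrac12e^{-t}+\tfrac16e^{-3t},\qquad P_{10}(t)=\tfrac13-\tfrac13e^{-3t},
\]
and its mean stays at most $1$ if it starts in $\{0,1\}$.

First-step analysis shows that a stock-out at location $1$ which begins with $x_2=i$ has mean length $2+i$. It ends with $x_2\in\{0,1\}$. It ends with $x_2=0$ with probability $2/3$ if $i=0$, and with probability $1/3$ otherwise.

So the mean length of a stock-out is at most $3$. An in-stock period begins with $x_2=0$ with probability at least $\frac13+\frac19(1-e^{-9})>0.444$. Moreover $\int_0^DP_{10}\ge D/3-1/9$ and $\int_0^D(P_{00}-P_{10})>0.641$. Hence
\[
P(x=0)\ge\frac{4/3-1/9+0.444\cdot0.641}{4+3}>0.2152 .
\]
In this network, constant service times lose more sales than exponential ones.
\end{ex}

\begin{rem}
Example~\ref{ex:reverse} has unequal base stock levels. We do not know whether the constant in Theorem~\ref{thm:main}(b) can be taken equal to one when the levels are equal.
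\end{rem}

\end{document}
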